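# How Much Can δ-Tolerance Compress a Coreset of Closed Graphs?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stream of graphs can be summarised by its $(s,\delta)$-coreset, the set of its frequent $\delta$-tolerance closed subgraphs. We determine how much the tolerance $\delta$ saves in the worst case, for a fixed minimum support $s$ and vertex-labelled transactions with at most $n$ vertices. Graphs at the support threshold can give the coreset $2^{(1+o(1))\binom n2}$ members for every $\delta$. Away from the threshold, the coreset consists of the $\delta$-jump graphs, which lose more than a fraction $\delta$ of their support under every extension. For fixed $\delta\in(0,1)$, we prove that the maximum number of frequent $\delta$-jump graphs is

$$\exp\left((1+o(1))\,\frac{n\ln^2 n}{\ln(1/(1-\delta))}\right).$$

We find the exponent for every $\delta(n)$ bounded away from 1, and show that it starts to fall at $\delta\sim 4\log_2 n/n$. For fixed $\delta\in(0,1)$, the worst case is reached by batches of $\omega(\log n)$ transactions but not by batches of $o(\log n)$. For such $\delta$, a frequent jump graph with many edges can be detected in a batch of at most $2^n$ transactions in time $2^{O(n\log^2 n)}$, which is optimal under the Exponential Time Hypothesis.

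**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining

**General Terms:** Theory, Algorithms

**Keywords:** Closed graphs, coresets, tolerance, data streams, lower bounds

## 1. INTRODUCTION

A stream miner has limited memory and must keep a summary in place of its input. Bifet, Holmes, Pfahringer and Gavaldà [1] proposed the $(s,\delta)$-coreset as a summary for streams of graphs. The minimum support $s$ removes rare graphs. The tolerance $\delta$ removes a graph when some frequent proper supergraph retains at least a fraction $1-\delta$ of its support. On a database of molecules, their coreset shrinks from 649 graphs to 140 as $\delta$ goes from 0 to 1. They leave the effect of the batch size for future work.

A frequent graph can survive in the coreset for two reasons:

- Every proper supergraph has less than $1-\delta$ times its support. Such a graph is called a *$\delta$-jump graph* [14].
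- Some proper supergraphs retain at least that much support, but all of them fall below the threshold $s$.

The second reason applies only to supports below $s/(1-\delta)$. The first does not depend on the threshold, and identifies the graphs that no supergraph can represent within tolerance $\delta$.

In this paper we count the frequent jump graphs. Transactions have vertex labels, no edge labels and at most $n$ vertices, and $s$ is fixed. We obtain three results.

- **Size.** We determine the logarithm of their maximum number, up to a factor $1+o(1)$, for every $\delta(n)$ bounded away from 1. A constant tolerance lowers it from $\Theta(n^2)$ to $\Theta(n\log^2 n)$, however long the stream is. A tolerance of at most $4\log_2 n/n$ leaves its leading term unchanged.
- **Batches.** For fixed $\delta<1$ and batches of $w=o(\log n)$ transactions, the maximum is $(n!)^{(1+o(1))(k-1)}$, provided $k=\lceil(1-\delta)w\rceil\ge2$. For fixed $\delta\in(0,1)$, batches of $\omega(\log n)$ transactions are as bad as arbitrary streams.
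- **Time.** For fixed $\delta\in(0,1)$ and at most $2^n$ transactions, we can decide whether some frequent jump graph has at least a given number of edges in time $2^{O(n\log^2n)}$. Time $2^{o(n\log^2n)}$ would refute the Exponential Time Hypothesis (ETH).

The proofs view an embedding of a pattern in a transaction as an approximate membership filter for the pattern's edges. This filter accepts every edge, rejects each non-edge with probability more than $\delta$, and is described by about $\log_2 n!$ bits. That limits the number of patterns. Our constructions show that graph embeddings reach the limit.

Section 2 fixes notation, and Section 3 states the main theorem. Sections 4 and 5 prove its upper and lower bounds. Section 6 treats batch size and running time, and Section 7 concludes.

### 1.1 Related Work

Tolerance closed subgraphs were used for indexing by Cheng et al. [5], and Takigawa and Mamitsuka [15] gave an algorithm for listing them. Liu, Li and Gao [14] used jump patterns to summarise frequent graphs. For itemsets, Boley, Horváth and Wrobel [3] studied the related strongly closed sets, which form a closure system and can be listed efficiently. Graphs behave differently because a pattern can occur in one transaction in many ways.

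We know of only two earlier worst-case bounds for frequent jump graphs, both immediate from the definitions:

- there are at most $2^{n+\binom n2}/s$ frequent graphs;
- a batch of $w$ transactions has at most $2^{w+n}(n!)^{w-1}$ closed graphs of positive support.

Neither depends on $\delta$.

Approximate membership filters go back to Bloom [2], and their space lower bound to Carter et al. [4]. See [13, 8] for recent general forms. Those bounds concern filters for all sets of a given size, while we need one for an arbitrary family of sets. We obtain it with the chain rule for entropy, in the manner of Shearer's lemma [6] and of the bound on one-way Las Vegas communication in [10]. The "first suitable sample" rule in Section 5.1 is borrowed from rejection sampling, as used in [9].

Cygan et al. [7] proved that, under ETH, subgraph isomorphism has no $2^{o(n\log n)}$ algorithm. We reuse their idea of guessing the multiplicities of host vertices. Our problem involves many host graphs, and its exponent is larger by a factor $\log n$.

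## 2. PRELIMINARIES

Graphs are finite and simple, with vertex labels from an arbitrary set. An unlabelled graph uses a single label. An *embedding* of $g$ in $g'$ is an injective map of vertices that preserves labels and sends edges to edges. If one exists, $g'$ *contains* $g$ and is a *supergraph* of $g$. Patterns are counted up to isomorphism.

A *dataset* is a finite list of graphs, called transactions, with positive weights. A *batch* is a dataset with equal weights. The *support* $\operatorname{sup}(g)$ is the fraction of the weight carried by transactions containing $g$. The graph $g$ is *frequent* if $\operatorname{sup}(g)\ge s$.

As in [1], the $(s,\delta)$-*coreset* consists of the frequent graphs $g$ that have no frequent proper supergraph of support at least $(1-\delta)\operatorname{sup}(g)$. We count its members, so the weights attached to them in [1] play no role.

A graph $g$ of positive support is a *$\delta$-jump graph* if every proper supergraph $g'$ satisfies

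$$\operatorname{sup}(g')<(1-\delta)\operatorname{sup}(g).$$

For $\delta=0$ these are the closed graphs. The following facts are immediate from the definitions.

**Proposition 1.** *Every frequent $\delta$-jump graph belongs to the $(s,\delta)$-coreset. It also belongs to any collection in which each frequent graph $g$ has a supergraph of support at least $(1-\delta)\operatorname{sup}(g)$. Conversely, every member $g$ of the coreset with $(1-\delta)\operatorname{sup}(g)\ge s$ is a $\delta$-jump graph.*

Patterns need not be connected. Theorems 1 and 2 below also hold when only connected patterns are admitted. Their upper bounds only add edges between existing vertices, and their lower bounds count connected graphs.

Entropy $H$ and mutual information $I$ use natural logarithms. We write $M=\binom n2$ and

$$u(b)=-(1-b)\ln(1-b),\qquad h(b)=u(b)+u(1-b).$$

Thus $h$ is the binary entropy function.

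We need one consequence of the Chernoff bound. For every $\gamma>0$ there is a constant $C_\gamma$ such that, for $\theta>0$,

$$1-p\ge(1+\gamma)\theta,\quad w=\lceil C_\gamma\ln n/\theta\rceil\quad\Longrightarrow\quad \Pr[\operatorname{Bin}(w,p)\ge(1-\theta)w]\le n^{-2}.\tag{1}$$

## 3. THE SIZE OF A CORESET

Let $N(n,s,\delta)$ be the largest number of frequent $\delta$-jump graphs in a dataset whose transactions have at most $n$ vertices.

The function $u$ increases on $[0,\frac12]$ from $0$ to $\frac12\ln2$. Define $\Phi$ on $[0,\infty]$ by

$$\Phi(u(\beta))=h(\beta)\ \text{ for }0\le\beta\le\tfrac12,\qquad \Phi(\rho)=\ln2\ \text{ for }\rho\ge\tfrac12\ln2 .$$

From now on, put

$$\lambda=\ln\frac1{1-\delta},\qquad \rho=\frac{2\ln n}{\lambda n},$$

with $\rho=\infty$ when $\delta=0$.

**Theorem 1.** *Fix $s\in(0,1]$ and $\delta_0<1$, and let $\delta=\delta(n)\in[0,\delta_0]$. As $n\to\infty$,*

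$$\ln N(n,s,\delta)=(1+o(1))\,\Phi(\rho)\binom n2 .$$

*The lower bound holds for batches of unlabelled graphs, counting only connected graphs of support 1.*

We first record the properties of $\Phi$.

**Proposition 2.** *The function $\Phi$ is continuous, nondecreasing and concave. It satisfies $h(b)\le\Phi(u(b))$ for all $b\in[0,1]$, and $\Phi(x)\sim x\ln(1/x)$ as $x\to0$.*

**Proof.** For $0<\beta\le\frac12$, the slope of $\Phi$ at $u(\beta)$ is $h'(\beta)/u'(\beta)$. This is nonnegative and vanishes at $\beta=\frac12$. It is decreasing because

$$\beta(1-\beta)\,(h''u'-h'u'')=h(\beta)-1<0 .$$

This proves the first statement.

The function $u(1-c)-u(c)$ is concave on $[0,\frac12]$ and vanishes at both ends, so it is nonnegative there. For $b=1-c\ge\frac12$ we get $h(b)=h(c)=\Phi(u(c))\le\Phi(u(b))$. For $b\le\frac12$ there is equality. Finally, $u(\beta)\sim\beta$ and $h(\beta)\sim\beta\ln(1/\beta)$ as $\beta\to0$. $\square$

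**Corollary 1.** *Fix $s\in(0,1]$.*

1. *For fixed $\delta\in(0,1)$, we have $\ln N(n,s,\delta)=(1+o(1))\,n\ln^2n/\lambda$.*
2. *Let $\delta=c\log_2n/n$ with $c\ge0$ fixed. Then $N(n,s,\delta)=2^{(1+o(1))\binom n2}$ if and only if $c\le4$.*
3. *For every $\delta\in[0,1]$, the largest $(s,\delta)$-coreset for transactions with at most $n$ vertices has $2^{(1+o(1))\binom n2}$ members.*

**Proof.** Part 1 follows from the asymptotics of $\Phi$. In part 2, $\rho$ tends to $2\ln2/c$, which is at least $\frac12\ln 2$ exactly when $c\le4$.

For part 3, a transaction has at most $2^{n+M}$ subgraphs, so at most $2^{n+M}/s$ graphs are frequent. For the lower bound, take the batch given by Theorem 1 for $\delta=0$. If $s<1$, add an empty transaction carrying a fraction $1-s$ of the weight. The closed graphs that had support 1 now have support $s$ and no frequent proper supergraph. They belong to the coreset for every $\delta$. $\square$

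To prove Theorem 1, it suffices to consider sequences of values of $n$ along which $\delta$ and $\rho$ converge, with $\rho\to\infty$ allowed.

## 4. COUNTING JUMP GRAPHS BY ENTROPY

We begin with the information needed to filter a single pair of vertices.

**Proposition 3.** *Let $X,Y$ be random bits with $\Pr[X=1]=b$. Suppose that $Y=0$ whenever $X=1$, and that $\Pr[Y=1\mid X=0]\ge\delta$. Then*

$$I(X;Y)\ge\delta\,u(b)\qquad\text{and}\qquad I(X;Y)\ge b\ln\frac1{1-\delta(1-b)} .$$

**Proof.** Both bounds are nondecreasing in $\delta$, so assume that $\Pr[Y=1\mid X=0]=\delta$. With $c=1-b$,

$$I(X;Y)=h(c\delta)-c\,h(\delta)=\delta\,u(b)+u(c\delta)-c\,u(\delta).$$

Since $u$ is concave and $u(0)=0$, we have $u(c\delta)\ge c\,u(\delta)$. This gives the first bound.

For the second, write $I(X;Y)$ as the average Kullback–Leibler divergence of the conditional law of $Y$ from its marginal law. Keep only the term for $X=1$. $\square$

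**Proof of the upper bound in Theorem 1.** The vertex labels of a transaction have at most $2^n$ sub-multisets. Hence at most $2^n/s$ multisets of labels occur among frequent graphs. Since $M\Phi(\rho)=\Omega(n\ln^2n)$, this factor is negligible and we may fix the multiset.

Represent each frequent jump graph with that multiset once, on a common labelled vertex set. Call the resulting family $\mathcal G$, and assume it is nonempty. If $\delta=0$, the bound $|\mathcal G|\le2^M$ suffices, so let $\delta>0$.

Choose $X\in\mathcal G$ uniformly, and let $X_e$ indicate whether the pair $e$ is an edge of $X$. Choose a transaction $T$ containing $X$, with probability proportional to its weight, and choose an embedding $\varphi$ of $X$ in $T$. Set $Y_e=1$ if $\varphi(e)$ is not an edge of $T$, and $Y_e=0$ otherwise.

If $X_e=1$ then $Y_e=0$. If $e$ is a non-edge of $g\in\mathcal G$, then

$$\Pr[Y_e=0\mid X=g]\le\frac{\operatorname{sup}(g+e)}{\operatorname{sup}(g)}<1-\delta .\tag{2}$$

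Given $X$, the probability of each transaction is at most $1/s$ times its share of the total weight. Therefore $I(X;T)\le\ln(1/s)$. Given $T$, the map $\varphi$ takes at most $n!$ values. Since $Y$ is a function of $(T,\varphi)$,

$$I(X;Y)\le B:=\ln(n!/s)=(1+o(1))\,n\ln n .$$

Order the pairs, and let $b_e=\Pr[X_e=1\mid X_{<e}]$. The chain rule gives

$$\ln|\mathcal G|=\sum_e\mathbb E\,h(b_e),\qquad \sum_e I(X_e;Y_e\mid X_{<e})\le\sum_e I(X_e;Y\mid X_{<e})\le B .$$

By (2), Proposition 3 applies conditionally on each value of $X_{<e}$. Hence

$$\sum_e\mathbb E\,u(b_e)\le\frac B\delta,\qquad \sum_e\mathbb E\left[b_e\ln\frac1{1-\delta(1-b_e)}\right]\le B.\tag{3}$$

If there are fewer than $M$ pairs, pad the sums with terms $b_e=0$.

*Suppose that $\delta\to0$.* Proposition 2, Jensen's inequality and (3) give

$$\ln|\mathcal G|\le M\,\Phi\!\left(\frac{B}{\delta M}\right).$$

Here $B/(\delta M)=(1+o(1))\rho$. Since $\Phi$ is nondecreasing and concave with $\Phi(0)=0$, the right side is at most $(1+o(1))M\Phi(\rho)$.

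*Suppose that $\delta$ has a positive limit.* Fix $\eta\in(0,1)$, and put $\lambda_\eta=-\ln(1-\delta(1-\eta))$. By (3),

$$\sum_e\mathbb E[b_e\mathbf 1_{b_e\le\eta}]\le B/\lambda_\eta .$$

By concavity of $h$, the values $b_e\le\eta$ contribute to $\ln|\mathcal G|$ at most

$$M\,h\!\left(\frac B{\lambda_\eta M}\right)=(1+o(1))\frac{n\ln^2n}{\lambda_\eta}.$$

For $b>\eta$ we have $u(b)\ge b(1-b)\ge\eta\,u(1-b)$, so $h(b)\le(1+1/\eta)u(b)$. These values contribute at most $(1+1/\eta)B/\delta=O(n\ln n)$.

Letting $n\to\infty$ and then $\eta\to0$ gives $\ln|\mathcal G|\le(1+o(1))n\ln^2n/\lambda$, which is the required bound. $\square$

## 5. DATASETS WITH LARGE CORESETS

We first build filters from bipartite graphs in which one side may be permuted. We then turn them into unlabelled transactions in two ways, according to the size of $\delta$.

### 5.1 Filters from Permutations

Let $U$ be a set of $m$ *rows* and $A$ a set of $a$ *anchors*. A bipartite graph $X\subseteq U\times A$ *fits* another such graph $F$ if some permutation of $U$ maps $X$ into $F$. Anchors are not moved.

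Graphs $F_1,\dots,F_w\subseteq U\times A$ form a *$(w,t)$-filter system* for a family $\mathcal X$ if, for every $X\in\mathcal X$:

- $X$ fits every $F_i$;
- for every $e\in(U\times A)\setminus X$, the graph $X+e$ fits fewer than $t$ of the $F_i$.

Put $\tilde n=n/\ln^5n$.

**Proposition 4.** *Let $n$ be sufficiently large. Let $m,a\le n$, $w\le n^2$ and $D<a$ be positive integers, let $r$ be an integer with $0\le r\le a-D$, and let $t>0$. Put $p=1-r/(a-D)$. Suppose that*

$$\max\left\{p^D,\ \Big(1-\frac D{a-r}\Big)^r\right\}\ge\frac1{\tilde n},\tag{F1}$$

$$a\cdot\Pr[\operatorname{Bin}(w,p)\ge t]\le\frac14 .\tag{F2}$$

*Then some family $\mathcal X$, in whose members every row has degree $D$, has a $(w,t)$-filter system and satisfies*

$$\ln|\mathcal X|\ge m\ln\binom aD-m-\frac{2nw}{\ln^2n}.$$

**Proof.** Let $K=\lceil n/\ln^3n\rceil$. For $i\le w$ and $j\le K$, choose independent uniform subsets $S_{ij}\subseteq A$ of size $a-r$. A fixed $D$-set $R\subseteq A$ lies in $S_{ij}$ with probability

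$$\prod_{l=0}^{D-1}\Big(1-\frac r{a-l}\Big)=\prod_{l=0}^{r-1}\Big(1-\frac D{a-l}\Big)\ge\frac1{\tilde n},$$

by (F1). Let $j_i(R)$ be the first $j$ for which $R\subseteq S_{ij}$. Call $R$ *good* if all the $j_i(R)$ exist and each $y\in A\setminus R$ lies in fewer than $t$ of the sets $S_{i,j_i(R)}$.

The probability that some $j_i(R)$ does not exist is at most $we^{-K/\tilde n}\le n^2e^{-\ln^2n}\le\frac14$. Given that they all exist, the selected sets are independent and uniform among the supersets of $R$ of size $a-r$. Each contains a given $y\notin R$ with probability $p$. By (F2), $R$ is good with probability at least $\frac12$. Fix sets $S_{ij}$ for which at least half of all $D$-sets are good.

Consider the bipartite graphs in which every row $v$ has a good neighbourhood $R_v$. There are at least $\big(\frac12\binom aD\big)^m$ of them. Each has a table of *loads*

$$c_{ij}=|\{v\in U: j_i(R_v)=j\}| .$$

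There are at most $(m+1)^{Kw}$ tables. Let $\mathcal X$ consist of the graphs with the most common table. Since $K\ln(m+1)\le2n/\ln^2n$, this family has the stated size.

To define $F_i$, assign the *index* $j$ and the neighbourhood $S_{ij}$ to exactly $c_{ij}$ rows, for each $j$. Every $X\in\mathcal X$ fits $F_i$, by sending each row $v$ to a row of index $j_i(R_v)$.

Conversely, let a permutation $\pi$ map $X$ into $F_i$. By minimality, the index of $\pi(v)$ is at least $j_i(R_v)$. Summed over $v$, both quantities equal $\sum_j jc_{ij}$. So they are equal for every $v$.

It follows that $X+(v,y)$ can fit $F_i$ only if $y\in S_{i,j_i(R_v)}$. For $y\notin R_v$, this happens for fewer than $t$ values of $i$. $\square$

To hold anchors in place without labels, we use a *frame*. For $a\ge3$, let $Q_a$ have vertices $1,\dots,3a$, all edges $ij$ with $1\le|i-j|\le2$, and the extra edge $\{1,4\}$. The multiples of 3 are its *ports*. The frame is connected and has maximum degree 5. Every vertex lies in a triangle, and the ports are independent.

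Every automorphism of $Q_a$ fixes the ports. Indeed, $3a$ is the only vertex of degree 2, and its neighbours have degrees 3 and 4, so the last three vertices are fixed. If $j\ge5$ and all vertices from $j-1$ upwards are fixed, then so is the remaining neighbour $j-2$ of $j$. Thus $3,\dots,3a$ are all fixed.

### 5.2 Large Tolerance

**Proposition 5.** *Let $a\ge3$. Suppose that $\mathcal X$ has a $(w,t)$-filter system with $t>0$, and that all rows of its members have positive degree. Then there is a batch of $w$ unlabelled graphs on $3a+m$ vertices with at least $|\mathcal X|/m!$ non-isomorphic connected common subgraphs, each of whose proper supergraphs is contained in fewer than $t$ transactions.*

**Proof.** Identify the anchors with the ports of $Q_a$. The transactions are $Q_a\cup F_i$, and the patterns are $g_X=Q_a\cup X$ for $X\in\mathcal X$. Each pattern is connected and is contained in every transaction.

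Consider an embedding of $g_X$ in $Q_a\cup F$, for any $F\subseteq U\times A$. No row lies in a triangle, so the frame is mapped onto itself by an automorphism. The embedding therefore fixes the anchors and permutes the rows. In particular, an isomorphism class contains at most $m!$ of the patterns.

A supergraph of $g_X$ with more vertices is contained in no transaction. Every other proper supergraph contains $g_X+e$ for some non-edge $e$. By the preceding paragraph, $g_X+e$ embeds in $Q_a\cup F_i$ only if $e\in U\times A$ and $X+e$ fits $F_i$. $\square$

**Proof of the lower bound in Theorem 1 when $\rho\to0$.** Fix $\varepsilon\in(0,\frac14)$, and put $\delta'=1-(1-\delta)^{1+\varepsilon}$. Choose

$$a=\lfloor\varepsilon n\rfloor,\quad m=n-3a,\quad D=\left\lfloor\frac{\ln\tilde n}{(1+\varepsilon)\lambda}\right\rfloor,\quad r=\lfloor\delta'(a-D)\rfloor .$$

Then $D=\Omega(\ln n)$ and $D=\Theta(\rho n)=o(n)$. Since $p\ge1-\delta'=e^{-(1+\varepsilon)\lambda}$, condition (F1) holds.

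We have $\delta'-\delta\ge(1-\delta_0)\varepsilon\delta$ and $\delta n\to\infty$. Thus $1-p\ge(1+\gamma)\delta$ for large $n$, where $\gamma=(1-\delta_0)\varepsilon/2$. By (1), condition (F2) holds with

$$w=\lceil C_\gamma\ln n/\delta\rceil=O(D),\qquad t=(1-\delta)w .$$

Propositions 4 and 5 now give $\delta$-jump graphs of support 1. The logarithm of their number is at least

$$mD\ln\frac aD-O(nD)=(1-o(1))\,\frac{1-3\varepsilon}{1+\varepsilon}\cdot\frac{n\ln n}\lambda\,\ln\frac1\rho .$$

By Proposition 2, $(n\ln n/\lambda)\ln(1/\rho)\sim M\Phi(\rho)$. Let $\varepsilon\to0$. $\square$

For fixed $\delta>0$ and $\varepsilon$, this construction uses $O(\log n)$ transactions.

### 5.3 Small Tolerance

When $\delta=O(\log n/n)$, nearly all pairs of vertices must carry information. We therefore let different parts of the graph take turns as anchors.

**Proof of the lower bound in Theorem 1 when $\rho\to\rho^*\in(0,\infty]$.** Fix $\beta\in(0,\frac12]$ with $u(\beta)<\rho^*$. Fix $\gamma\in(0,\frac12)$ with $u(\beta)<(1-2\gamma)\rho^*$, and an integer $\ell$ with $(\ell-1)\beta>2$. Put

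$$z=\lceil\log_2n\rceil,\qquad m=\left\lfloor\frac{n-12\ell z}{2\ell}\right\rfloor .$$

*The filter system.* Choose

$$a=m,\quad D=\lfloor\beta m\rfloor,\quad r=\left\lfloor\frac{(1-\gamma)\ln n}{-\ln(1-\beta)}\right\rfloor,\quad \theta=(1-2\gamma)\frac{2\ell\ln n}{n\,u(\beta)} .$$

Then $(1-D/(a-r))^r=n^{-(1-\gamma)+o(1)}$, which gives (F1). For large $n$,

$$1-p=(1-\gamma+o(1))\frac{2\ell\ln n}{n\,u(\beta)}\ge(1+\gamma)\theta .$$

By (1), condition (F2) holds with $w=O(n)$ and $t=(1-\theta)w$. Proposition 4 gives filters $F_1,\dots,F_w$ for a family with

$$\ln|\mathcal X|\ge(1-o(1))\,m^2h(\beta).$$

Our choice of $\gamma$ also ensures that $\theta/\ell\ge\lambda\ge\delta$ for large $n$.

*The patterns.* Take the frame $Q_{4\ell z}$ and further vertex classes $V_c$ of size $m$, for $c\in\mathbb Z_{2\ell}$. Split the ports into sets $Z_c$ of size $2z$. Give the vertices of $V_c$ distinct $z$-subsets of $Z_c$ as *names*, which is possible since $\binom{2z}z\ge n$.

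A *block* is a pair $(c,d)$ with $d-c\in\{1,\dots,\ell-1\}$ modulo $2\ell$. There are $2\ell(\ell-1)$ blocks, and different blocks involve different unordered pairs of classes. A pattern consists of:

- the frame;
- edges from each class vertex to the ports in its name;
- for each block $(c,d)$, any member $X_{cd}\in\mathcal X$, with rows $V_c$ and anchors $V_d$.

All patterns are connected.

*The transactions.* There is one transaction $T_{\tau,i}$ for each $\tau\in\mathbb Z_\ell$ and $i\le w$. It contains the frame. Call $V_c$ *pinned* in it if $c\equiv\tau\pmod\ell$.

A vertex of a pinned class is joined to the ports in its name. A vertex of any other class $V_c$ is joined to all of $Z_c$. The block $(c,d)$ carries $F_i$ if $V_d$ is pinned, and a complete bipartite graph otherwise. There are no other edges.

Every pattern embeds in $T_{\tau,i}$. For each $c$, at most one block $(c,d)$ has $V_d$ pinned, and none does if $V_c$ is pinned. When this block exists, permute $V_c$ so as to map $X_{cd}$ into $F_i$. Fix all other vertices.

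*Extensions.* Consider any embedding of a pattern $g$ in $T_{\tau,i}$. Class vertices have degree at least $(\ell-1)D>m+5$ in $g$, while frame vertices have degree at most $m+5$ in $T_{\tau,i}$. So class vertices go to class vertices, and the frame goes onto itself. The ports are then fixed. Consequently each class goes onto itself, and the names force pinned classes to be fixed pointwise.

Now let $e$ be a non-edge of $g$.

- If $e$ joins $V_c$ to $Z_c$, then $g+e$ is contained in none of the $w$ transactions in which $V_c$ is pinned.
- If $e$ lies in a block $(c,d)$ and $V_d$ is pinned in $T_{\tau,i}$, then $g+e$ embeds there only if $X_{cd}+e$ fits $F_i$. This fails for more than $\theta w$ values of $i$.
- In every other case, $g+e$ is contained in no transaction.

There are $\ell w$ transactions, and $\theta<1$ for large $n$. Hence $\operatorname{sup}(g+e)<1-\theta/\ell\le1-\delta$. No transaction has more vertices than $g$, so $g$ is a $\delta$-jump graph of support 1.

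There are at least $|\mathcal X|^{2\ell(\ell-1)}/n!$ non-isomorphic patterns. The logarithm of this number is at least

$$(1-1/\ell-o(1))\,M\,h(\beta).$$

Let $\ell\to\infty$. The supremum of $h(\beta)$ over the admissible $\beta$ is $\Phi(\rho^*)$, which completes the proof of Theorem 1. $\square$

## 6. MINING JUMP GRAPHS IN BATCHES

The miners of [1] compute a coreset for each arriving batch. We now study how the number of jump graphs depends on the batch size, and how long it takes to find one.

### 6.1 The Size of a Batch

Embed a pattern $g$ in several transactions, and keep the pairs of its vertices that are sent to edges in all of them. We call the resulting graph an *aligned intersection*. It is determined by the transactions, a vertex subset of the first one, and injections of that subset into the others.

Let $N_w(n,s,\delta)$ be defined like $N(n,s,\delta)$, but for batches of exactly $w$ transactions.

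**Theorem 2.** *Fix $s\in(0,1]$ and $\delta\in[0,1)$, and let $w=w(n)$.*

1. *If $w=o(\log n)$ and $k=\lceil(1-\delta)w\rceil\ge2$, then*
$$\ln N_w(n,s,\delta)=(1+o(1))(k-1)\,n\ln n .$$
2. *If $\delta>0$ and $w/\log n\to\infty$, then*
$$\ln N_w(n,s,\delta)=(1+o(1))\,n\ln^2n/\lambda .$$

**Proof.** For the upper bound in part 1, let a jump graph $g$ be contained in $w'$ transactions, and fix an embedding in each. Every non-edge of $g$ is sent to an edge in fewer than $(1-\delta)w'$ of them. Hence $g$ is the aligned intersection of any $\lceil(1-\delta)w'\rceil\le k$ of them. This leaves at most $2^{w+n}(n!)^{k-1}$ possibilities.

For the lower bound, put $p_0=\tilde n^{-1/k}$ and choose

$$a=\lfloor\tilde n/4^{w+1}\rfloor,\quad m=n-3a,\quad D=t=k,\quad r=\lfloor(1-p_0)(a-k)\rfloor .$$

Since $a=n^{1-o(1)}$ and $p_0\ge n^{-1/2}$, we have $p_0\le p\le2p_0$ for large $n$. The first inequality gives (F1). The second gives (F2), because

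$$\Pr[\operatorname{Bin}(w,p)\ge k]\le\binom wk(2p_0)^k\le4^w/\tilde n .$$

Propositions 4 and 5 provide common subgraphs whose proper supergraphs lie in at most $k-1<(1-\delta)w$ transactions. The logarithm of their number is at least

$$mk\ln(a/k)-O(n)-n\ln n=(1-o(1))(k-1)\,n\ln n .$$

In part 2, the upper bound follows from Corollary 1. For the lower bound, fix $\delta_1\in(\delta,1)$ and $\varepsilon$, and take the batch of Section 5.2 for tolerance $\delta_1$. It has $w_0=O(\log n)$ transactions. Repeat each one $\lfloor w/w_0\rfloor$ or $\lceil w/w_0\rceil$ times to obtain $w$ in all.

The patterns keep support 1. For large $n$, their proper supergraphs have support at most $(1-\delta_1)(1+w_0/w)<1-\delta$. Let $\delta_1\to\delta$ and $\varepsilon\to0$. $\square$

The case $\delta=0$, $w=2$ bears on the instance-incremental mining suggested in [1]. A single arrival can take the coreset from one graph to $(n!)^{1-o(1)}$ graphs. Any method that lists the coreset explicitly has at least this worst-case update time.

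### 6.2 Running Time

A large collection might still have a compact representation that is quick to build and search. The next result limits this possibility by considering a question with a one-bit answer.

In the problem LargeJump$(s,\delta)$, the input is an integer $L$ and a batch of at most $2^n$ vertex-labelled graphs, each with at most $n$ vertices and labels of $O(n)$ bits. The task is to decide whether some frequent $\delta$-jump graph has at least $L$ edges.

ETH [11, 12] states that, for some $c>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $2^{c\nu}$ times a polynomial in the input length.

**Theorem 3.** *Fix $s\in(0,1]$ and $\delta\in(0,1)$, both rational. Then* LargeJump$(s,\delta)$ *can be solved in time $2^{O(n\log^2n)}$. Unless ETH fails, it cannot be solved in time $2^{o(n\log^2n)}$, even for batches of polynomial size.*

**Proof.** *Algorithm.* Let $g$ be a jump graph, and fix an embedding in each transaction containing it. Draw $z=\lceil2\ln n/\lambda\rceil$ of these transactions independently and uniformly. A given non-edge of $g$ appears in their aligned intersection with probability less than $n^{-2}$. So for some choice of transactions, the intersection is $g$.

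List all aligned intersections of $z$ transactions. There are at most $2^n(2^nn!)^z=2^{O(n\log^2n)}$. For each, compute by exhaustive search its support and the supports of its extensions by one edge or one isolated vertex. Only labels present in the batch need be tried. This decides whether it is a frequent jump graph, in time $2^{O(n\log n)}$ per candidate.

*Encoding assignments.* For the lower bound, take a 3-CNF formula with $\nu$ variables and no repeated clauses. Make three copies of each variable, of *types* 1, 2 and 3. Use the copy of type $j$ in the $j$-th literal of each clause, and add two-literal clauses that force the copies to agree. Every clause now has literals of distinct types.

Fix a prime $q$ with $1/q<1-\delta$. Let $d$ be the least positive integer with $q^{3d}d^2\ge\nu$. Put $\Sigma=\mathbb F_q^d$, $D=d+3$ and $m=3q^{3d}$.

A *row* consists of a type $\tau$ and a word $x\in\Sigma^D$. Its first three letters are its *address*, and the other $d$ letters contain $d^2$ field elements. A *table* has one row for each type and address, so it has $m$ rows. Give each variable of type $\tau$ its own position among these field elements, in a row of type $\tau$. A table then encodes an assignment, with zero meaning false and any other value true.

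Take an anchor with a unique label for each triple $(\tau,j,\sigma)$, where $j\le D$ and $\sigma\in\Sigma$. The *graph of a table* has all these anchors and $m$ row vertices sharing one further label. The row $(\tau,x)$ is joined to $(\tau,j,x_j)$ for each $j$.

This graph has $L=mD$ edges and $n=m+3Dq^d=\Theta(q^{3d})$ vertices. By the choice of $d$, we have $n\log^2n=\Theta(\nu)$.

*Transactions.* Each of the following transactions has all the anchors and $m$ row vertices. Its edges join row vertices to anchors.

- $T_0$ has one row vertex for each type $\tau$ and address. That vertex is joined to its three address anchors and to all $(\tau,j,\sigma)$ with $j>3$.
- For each clause $C$, the transaction $T_C$ is obtained from $T_0$. The at most three row vertices holding the variables of $C$ each receive the union of their neighbourhoods. One of them, the *test vertex*, then loses its edges to all anchors that encode a false value for a literal of $C$.
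- For each linear form $f:\Sigma\to\mathbb F_q$, there is a transaction $H_f$. Each of its row vertices has a *kind* $(\tau,c)$, with $c\in\mathbb F_q^D$, and is joined to all $(\tau,j,\sigma)$ with $f(\sigma)=c_j$.

We create one instance for each choice of the numbers of vertices of each kind in each $H_f$. The number of instances is at most

$$(m+1)^{3q^{D+d}}=2^{O(dq^{2d})}=2^{o(n)} .$$

Repeat all the $H_f$ equally often, until the other transactions form a fraction less than $1-\delta-1/q$ of the batch. The resulting number $W$ of transactions is polynomial in $n$. Finally, add empty transactions to make $\lfloor W/s\rfloor$ in all. A graph with an edge is now frequent exactly when all $W$ nonempty transactions contain it.

*Soundness.* Suppose that a graph $g$ with at least $L$ edges is frequent in some instance. Any two distinct letters are separated by a linear form $f$, and $g$ embeds in $H_f$. So a row vertex of $g$ has at most one neighbour $(\tau,j,\sigma)$ for each $(\tau,j)$.

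Since $g$ also embeds in $T_0$, it has at most $m$ row vertices, each of degree at most $D$. Both bounds must be attained. Thus $g$ is the graph of a table, apart from missing isolated anchors.

An embedding of $g$ in $T_C$ sends some row to the test vertex. Its address shows that this row holds a variable of $C$. Its remaining edges show that the corresponding literal is true. Hence the table satisfies the formula.

*Completeness.* Let $g$ be the graph of a satisfying table. It embeds in $T_0$. It embeds in $T_C$ by sending a row with a true literal to the test vertex. The edges removed for the other literals involve other types and cause no obstruction.

Choose the instance in which $H_f$ has one vertex of kind $(\tau,(f(x_1),\dots,f(x_D)))$ for each row $(\tau,x)$ of the table. Then $g$ embeds in every $H_f$, so it is frequent.

No transaction has more vertices than $g$. If an extension $g+e$ embeds in $H_f$, then $e$ joins a row $(\tau,x)$ to an anchor $(\tau,j,\sigma)$ with $\sigma\ne x_j$ and $f(\sigma)=f(x_j)$. The last equality holds for a fraction $1/q$ of the linear forms. Thus $g+e$ is contained in fewer than $(1-\delta)W$ transactions, and $g$ is a $\delta$-jump graph.

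An algorithm with running time $2^{o(n\log^2n)}$, applied to all the instances, would therefore decide satisfiability in time $2^{o(\nu)}$. $\square$

## 7. CONCLUSIONS

For fixed minimum support, tolerance does not reduce the leading exponent of the worst-case coreset size, because of graphs at the support threshold. Away from the threshold, a fixed $\delta\in(0,1)$ reduces the exponent to $(1+o(1))\,n\ln^2n/\ln\frac1{1-\delta}$. By Proposition 1, no rule that represents each frequent graph by a supergraph within the same tolerance can guarantee a smaller exponent.

Our constructions use transactions of unbounded degree, so they do not predict coreset sizes for molecules. We have not treated edge labels or tolerances tending to 1. The main remaining case is a batch of $w\sim c\ln n$ transactions, between the two regimes of Theorem 2, where we have not determined the leading constant.

## 8. REFERENCES

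[1] A. Bifet, G. Holmes, B. Pfahringer, and R. Gavaldà. Mining frequent closed graphs on evolving data streams. In *KDD*, 2011.

[2] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7), 1970.

[3] M. Boley, T. Horváth, and S. Wrobel. Efficient discovery of interesting patterns based on strong closedness. *Statistical Analysis and Data Mining*, 2(5–6), 2009.

[4] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In *STOC*, 1978.

[5] J. Cheng, Y. Ke, W. Ng, and A. Lu. FG-index: towards verification-free query processing on graph databases. In *SIGMOD*, 2007.

[6] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 43, 1986.

[7] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 64(3), 2017. arXiv:1602.05016.

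[8] A. Guo and J. Li. Hallucination is a consequence of space-optimality: a rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.

[9] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1), 2010.

[10] J. Hromkovič and G. Schnitger. On the power of Las Vegas for one-way communication complexity, OBDDs, and finite automata. *Information and Computation*, 169(2), 2001.

[11] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[13] H. Li, L. Wang, Q. Chen, J. Ji, Y. Wu, Y. Zhao, T. Yang, and A. Akella. ChainedFilter: combining membership filters by chain rule. arXiv:2308.13632, 2023.

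[14] Y. Liu, J. Li, and H. Gao. Summarizing graph patterns. In *ICDE*, 2008.

[15] I. Takigawa and H. Mamitsuka. Efficiently mining δ-tolerance closed frequent subgraphs. *Machine Learning*, 82(2):95–121, 2011.
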